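# When Drift and Diffusion Determine the Spectrum of a Graph Laplacian

Claude

*Autonomous unpublished manuscript*

## Abstract

Ting, Huang and Jordan showed that the limit of a graph Laplacian with shrinking neighborhoods can be read off from the mean and variance of one step of its random walk. That limit is pointwise, whereas applications use eigenvalues and eigenvectors. We determine when the same two moments also give the spectrum, assuming no kernel and no sampling model. For undirected graphs, the lowest spurious eigenvalue is comparable to a spectral gap measured at the scale of the bandwidth. All eigenvalues therefore converge if and only if this local gap diverges, however slowly. For directed graphs, the heat kernel converges in total variation if and only if the walk mixes locally. The eigenvalues then converge, and the eigenspaces converge in a Lipschitz norm as fast as the pointwise error. Every pointwise convergent construction in this framework can be modified to have both bounded out-degree and a convergent spectrum. The proofs rest on an identity: once blurred at the bandwidth, the walk has exactly the marginal laws of a uniformly elliptic diffusion.

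## 1 Introduction

Spectral clustering, Laplacian eigenmaps and diffusion maps all represent data by the leading eigenvectors of a graph Laplacian (Belkin and Niyogi, 2003; Coifman and Lafon, 2006). They are justified by the convergence of this matrix to a differential operator on the manifold that carries the data.

The early theory established pointwise convergence, that is, convergence of the matrix applied to a fixed smooth function (Hein et al., 2007). Ting et al. (2010) reduced this to a kernel-free criterion: it suffices that the drift and diffusion terms of the random walk converge. They used it to find the limits of kNN, self-tuning and variable bandwidth graphs. Berry and Sauer (2016) treated anisotropic and asymmetric kernels in a similar way.

Spectral convergence has been proved one construction at a time. Von Luxburg et al. (2008) treated fixed bandwidths. For shrinking bandwidths, Burago et al. (2014), García Trillos et al. (2020) and Calder and García Trillos (2022) treated radial kernels and undirected kNN graphs. Sharper rates are due to Armstrong and Venkatraman (2023) and García Trillos et al. (2025), and results on singular spaces to Bungert and Slepčev (2025) and Divol (2026). Calder et al. (2022) proved convergence of eigenvectors in a Lipschitz norm for radial kernels when $nh^{m+4}/\log n\to\infty$, where $h$ is the bandwidth and $m$ the dimension. All of these results concern symmetric weights of a prescribed form. For directed graphs, Hashimoto et al. (2015) and Yuan et al. (2022) studied stationary distributions and PageRank.

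This leaves open what the kernel-free criterion says about the spectrum. Some further condition is needed, because a connected graph can have the correct drift and diffusion and yet have infinitely many spurious limiting eigenvalues (Section 4).

We identify the missing condition. It involves only neighborhoods whose radius is a constant multiple of $h$.

1. For undirected graphs, the lowest spurious eigenvalue equals a *local gap* up to constant factors (Theorem 4). The natural size of this gap is $h^{-2}$, but convergence of the spectrum requires only that it tend to infinity.
2. For arbitrary directed graphs, a *local mixing* condition is equivalent to convergence of the heat kernel in operator norm (Theorem 5). It implies that all eigenvalues converge, including complex ones, and that the eigenspaces converge in a Lipschitz norm at the pointwise rate.

Both theorems are deterministic and allow arbitrary point sets and nonnegative weights. They play the role of the Lax equivalence theorem, in that a consistent construction converges exactly when it is stable.

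The main tool transfers the regularity theory of Krylov and Safonov (1980) to graphs. Discrete versions of that theory exist under structural assumptions. Those of Kuo and Trudinger (1996, 1998) depend on the geometry of the mesh and its stencils. Those of Arroyo et al. (2023, 2024) require a fixed fraction of each step to be uniform on a ball. Our coupling lemma needs only bounds on the moments of a step.

In practice, the results mean that a calculation of means and variances usually settles spectral convergence as well. This holds for the kernels of Ting et al. under their condition $nh^{m+2}/\log n\to\infty$, and more generally when nearer points receive roughly larger weights. We also show that sparseness and a convergent spectrum can always be obtained together.

## 2 The Framework

We first fix the notation and recall what the drift and diffusion terms already provide. We then define the two local conditions and prove the main theorems. The estimates on which they rest are proved in the appendix.

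### 2.1 Drift and diffusion

Let $\mathcal M$ be a smooth, compact, connected $m$-dimensional submanifold of Euclidean space, without boundary. Write $d$ for geodesic distance and $B(z,r)$ for a closed ball. Let $s_x(y)$ be a shortest tangent vector at $x$ with $\exp_x s_x(y)=y$.

A *graph construction* is a sequence of finite sets $\mathcal X_n\subset\mathcal M$ with rates $q_n(x,y)\ge0$. Its generator, drift and diffusion terms are

$$A_nf(x)=\sum_y q_n(x,y)\,(f(y)-f(x)),$$

$$\mu_n(x)=\sum_y q_n(x,y)\,s_x(y),\qquad \Sigma_n(x)=\sum_y q_n(x,y)\,s_x(y)s_x(y)^T .$$

For a weight matrix $W$ with degree matrix $D$, the choice $q_n=c_nD^{-1}W$ makes $-A_n$ the scaled random walk Laplacian. The choice $q_n=c_nW$ gives the unnormalized Laplacian.

Let $X_t$ be the walk with transition matrices $P_n(t)=e^{tA_n}$, and let $\pi_n$ be any stationary distribution. The construction is *undirected* if $\pi_n$ can be chosen positive with $\pi_n(x)q_n(x,y)=\pi_n(y)q_n(y,x)$, and we then make that choice. Functions on $\mathcal M$ are identified with their restrictions to $\mathcal X_n$ when the two are compared.

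### 2.2 Assumptions

**Standard assumptions.** Throughout, there are a constant $K$ and bandwidths $h_n\to0$ such that at every vertex

$$\sum_y q_n(x,y)\,d(x,y)^2e^{d(x,y)/h_n}\le K,\qquad |\mu_n(x)|\le K,\qquad \Sigma_n(x)\succeq K^{-1}I. \tag{1}$$

The first condition says that neighborhoods shrink. It accommodates compactly supported and Gaussian kernels.

Taylor's formula along geodesics gives

$$\|A_nf\|_\infty\le C(\|\nabla f\|_\infty+\|\nabla^2f\|_\infty). \tag{2}$$

Apply this to the squared Euclidean distance from $x$. Dynkin's formula then gives, for every stopping time $\zeta$,

$$\mathbb E_x\,d(x,X_{t\wedge\zeta})^2\le Ct . \tag{3}$$

**Definition 1 (Consistency).** The construction is *consistent* with

$$Af=\tfrac12\operatorname{tr}(\Sigma\nabla^2f)+\mu\cdot\nabla f$$

if $\mu$ and $\Sigma\succ0$ are Hölder continuous and $\max_{\mathcal X_n}(|\mu_n-\mu|+|\Sigma_n-\Sigma|)\to0$.

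**The limit operator.** We use the following classical facts (Friedman, 1964). The operator $A$ generates a compact Feller semigroup $T(t)$, with $C^2(\mathcal M)$ as a core. It has a unique invariant probability measure $\pi$, whose density is continuous and positive. We have $T(t)f(x)=\int k_t(x,y)f(y)\,d\pi(y)$ with $k$ positive and jointly continuous for $t>0$. Generalized eigenfunctions are $C^2$, and those whose eigenvalues lie in a half-plane $\operatorname{Re}\lambda>-\Lambda$ span a finite-dimensional space.

**What consistency gives.** By Taylor's formula, $\|A_nf-Af\|_\infty\to0$ for $f\in C^2$. As in Ting et al. (2010), Theorem 1.6.1 of Ethier and Kurtz (1986) yields

$$\|P_n(t)f-T(t)f\|_\infty\to0\qquad\text{for all }t\ge0,\ f\in C(\mathcal M). \tag{4}$$

Every weak limit of $\pi_n$ is therefore invariant. Hence $\pi_n\to\pi$ weakly, and $\mathcal X_n$ becomes dense in $\mathcal M$.

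### 2.3 Two local conditions

Let $C_0=C_0(K,\mathcal M)$ be the constant of Lemma 12 in the appendix.

For each $r>0$, fix a maximal $r$-separated subset of $\mathcal M$, and let $\mathcal B_r$ be the family of balls of radius $2r$ centered at its points. Any two points within distance $r$ share a ball. No point lies in more than $N_0=N_0(\mathcal M)$ balls.

For an undirected construction, write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\pi_n)$, and put

$$\mathcal E_n(u)=-\langle u,A_nu\rangle,\qquad V_r(u)=\sum_{B\in\mathcal B_r}\ \sum_{x\in B\cap\mathcal X_n}\pi_n(x)\,(u(x)-u_B)^2,$$

where $u_B$ is the $\pi_n$-mean of $u$ on $B$. Note that $\sqrt{V_r}$ is a seminorm and $V_r(u)\le N_0\|u\|^2$.

**Definition 2 (Local gap).** The *local gap* is
$$\gamma_n=\inf\{\mathcal E_n(u):V_{C_0h_n}(u)=1\}.$$

It is at least $N_0^{-1}$ times the smallest spectral gap of the subgraphs induced on the balls of $\mathcal B_{C_0h_n}$.

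For a general construction, let $\Delta_t(x,y)\in[0,1]$ be the total variation distance between rows $x$ and $y$ of $P_n(t)$. It is nonincreasing in $t$.

**Definition 3 (Local mixing).** The construction is *locally mixing* if there are $\kappa>0$ and times $\tau_n\to0$ such that, for large $n$,

$$\Delta_{\tau_n}(x,y)\le1-\kappa\qquad\text{whenever }d(x,y)\le C_0h_n .$$

In that case we put $\ell_n=h_n+\sqrt{\tau_n}$ and

$$\|u\|_{\mathrm{Lip}}=\|u\|_\infty+\max_{x,y\in\mathcal X_n}\frac{|u(x)-u(y)|}{d(x,y)+\ell_n}.$$

For the usual graphs, a bounded number of steps verifies the condition, and $\ell_n=O(h_n)$ (Section 3.1).

### 2.4 Main theorem for undirected graphs

If an undirected construction is consistent, then $T(t)$ is symmetric in $L^2(\pi)$ by (4). Let $0=\lambda_1<\lambda_2\le\cdots$ be the eigenvalues of $-A$, with orthonormal eigenfunctions $\phi_j$. Let $\lambda_1^n\le\lambda_2^n\le\cdots$ be the eigenvalues of $-A_n$. The *lowest spurious eigenvalue* is

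$$\lambda_*=\inf\Big\{\liminf_n\lambda_j^n\ :\ j\text{ such that }\lambda_j^n\not\to\lambda_j\Big\},\qquad\inf\emptyset=\infty .$$

**Theorem 4.** *Let an undirected construction be consistent with $A$, and let $\gamma=\liminf_n\gamma_n\in[0,\infty]$. Then*

$$c\,\gamma\le\lambda_*\le N_0\,\gamma,$$

*where $c>0$ depends only on $K$ and $\mathcal M$. In particular, $\lambda_j^n\to\lambda_j$ for every $j$ if and only if $\gamma_n\to\infty$.*

*Proof.* The $\phi_j$ are asymptotically orthonormal in $L^2(\pi_n)$ and satisfy

$$\|A_n\phi_j+\lambda_j\phi_j\|\to0. \tag{5}$$

By the min-max principle, $\limsup_n\lambda_j^n\le\lambda_j$.

Call a sequence of unit vectors $u_n$, defined along a subsequence, *null* if $\langle u_n,\phi_j\rangle\to0$ for every $j$. Since the $\phi_j$ are complete and $\pi_n\to\pi$, we then have $\langle u_n,f\rangle\to0$ for continuous $f$, and also for indicators of small balls.

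We first show that $\lambda_*$ is the infimum of the limiting energies of null sequences. Suppose $\lambda_j^n\to\lambda<\lambda_j$ along a subsequence. In the span of the first $j$ eigenvectors, choose a unit vector $u_n$ orthogonal to $\phi_1,\dots,\phi_{j-1}$. For $i\ge j$, the projection of $\phi_i$ on this span tends to zero by (5), because $\lambda_i>\lambda$. Thus $u_n$ is null, with energy at most $\lambda+o(1)$.

Conversely, let $u_n$ be null with energy tending to $\lambda<\infty$, and let $j$ be the least index with $\lambda_j>\lambda$. By (5), the vectors $\phi_1,\dots,\phi_{j-1},u_n$ are asymptotically orthogonal for both the inner product and $\mathcal E_n$. Hence $\liminf\lambda_j^n\le\lambda<\lambda_j$, and so $\lambda_*\le\lambda$.

**Lower bound.** The key estimate is Lemma 13. It states that for each small fixed $r$ and all large $n$,

$$V_r(u)\le C\big(r^2\mathcal E_n(u)+V_{C_0h_n}(u)\big), \tag{6}$$

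with $C=C(K,\mathcal M)$. Assume $\gamma>0$, and let $u_n$ be null with energy tending to $\lambda<\infty$. The means of $u_n$ on the balls of $\mathcal B_r$ tend to zero, so $\liminf V_r(u_n)\ge1$. Then (6) gives $1\le C\lambda(r^2+1/\gamma)$. Letting $r\to0$ shows that $\lambda\ge\gamma/C$. In particular, no such sequence exists if $\gamma=\infty$.

**Upper bound.** Assume $\gamma<\infty$. Along a subsequence, choose $w_n$ of mean zero with $V_{C_0h_n}(w_n)=1$ and $\mathcal E_n(w_n)\to\gamma$. If $\|w_n\|$ is unbounded, then $\liminf\lambda_2^n=0<\lambda_2$, so $\lambda_*=0$. Otherwise put

$$u_n=w_n-\sum_{i\le J}\langle w_n,\phi_i\rangle\phi_i .$$

For fixed $J$, we have $\langle u_n,\phi_i\rangle\to0$ for $i\le J$, and (5) gives

$$\mathcal E_n(u_n)=\mathcal E_n(w_n)-\sum_{i\le J}\lambda_i\langle w_n,\phi_i\rangle^2+o(1)\le\gamma+o(1).$$

Also $V_{C_0h_n}(\phi_i)\to0$ by uniform continuity, so $V_{C_0h_n}(u_n)\to1$ and $\|u_n\|^2\ge1/N_0-o(1)$. Let $J\to\infty$ slowly and normalize. The result is a null sequence with energy at most $N_0\gamma+o(1)$. ∎

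When $\gamma_n\to\infty$, the spectral theorem and (5) also place $\phi_j$ within $O(\|A_n\phi_j-A\phi_j\|)$ of the span of the corresponding eigenvectors.

### 2.5 Main theorem for directed graphs

We now drop symmetry. Fix $\Lambda>0$ such that no eigenvalue of $A$ has real part $-\Lambda$. Let $E$ and $E_n$ be the sums of the complex generalized eigenspaces of $A$ and $A_n$ with $\operatorname{Re}\lambda>-\Lambda$. The pointwise error on $E$ is

$$\varepsilon_n=\sup\{\|A_n\phi-A\phi\|_\infty:\phi\in E,\ \|\phi\|_\infty\le1\}.$$

It tends to zero for a consistent construction.

**Theorem 5.** *Let a construction be consistent with $A$. It is locally mixing if and only if*

$$\max_{x\in\mathcal X_n}\sum_{y\in\mathcal X_n}\big|P_n(t)(x,y)-k_t(x,y)\,\pi_n(y)\big|\to0\qquad\text{for every }t>0. \tag{7}$$

*In that case, for large $n$ there is an isomorphism $U_n:E\to E_n$ such that*

$$\big\|U_n^{-1}A_nU_n-A|_E\big\|\le C\varepsilon_n,\qquad\|U_n\phi-\phi\|_{\mathrm{Lip}}\le C\varepsilon_n\|\phi\|_\infty\quad(\phi\in E), \tag{8}$$

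*with $C$ independent of $n$.*

Thus the eigenvalues in the entire half-plane converge with their algebraic multiplicities, and none is spurious. By matrix perturbation theory, the error is $O(\varepsilon_n)$ at a semisimple eigenvalue and $O(\varepsilon_n^{1/k})$ at one with Jordan blocks of size at most $k$. The eigenvector of a simple eigenvalue converges at rate $\varepsilon_n$ in the Lipschitz norm.

*Proof.* Operator norms are taken with respect to supremum norms. If (7) holds, uniform continuity of $k_t$ gives $\max_{d(x,y)\le C_0h_n}\Delta_t(x,y)\to0$ for each $t>0$. A diagonal argument gives local mixing.

Now assume local mixing. Lemma 14 states that

$$\Delta_s(x,y)\le C\big((d(x,y)+\ell_n)/\sqrt s\big)^\alpha\qquad(0<s\le1).$$

The Arzelà–Ascoli argument then gives the following property.

(C) If $s>0$ and $\|g_n\|_\infty\le1$, every subsequence of $P_n(s)g_n$ has a further subsequence that converges uniformly to a function in $C(\mathcal M)$.

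**Heat kernel.** Let $G_n(t)$ be the matrix with entries $k_t(x,y)\pi_n(y)$, and fix $0<s<t$. If $u_n\to u\in C(\mathcal M)$ uniformly, then both $P_n(t-s)u_n$ and $G_n(t-s)u_n$ converge uniformly to $T(t-s)u$. By (C),

$$\|P_n(t)-G_n(t-s)P_n(s)\|\to0 .$$

By stationarity,

$$\|G_n(t-s)P_n(s)-G_n(t)\|\le\max_x\ \mathbb E_{\pi_n}\big|k_{t-s}(x,X_0)-k_t(x,X_s)\big| .$$

By (3) and continuity of $k$, the right side tends to zero as $s\to0$, uniformly in $n$. This proves (7).

**Spectral projections.** Write $\mathsf r_n$ for restriction to $\mathcal X_n$. Since $\mathcal X_n$ becomes dense, there are continuous partitions of unity $(\chi_x)_{x\in\mathcal X_n}$ with $\chi_x(x)=1$ whose supports have diameters tending uniformly to zero. Put $\mathsf e_nu=\sum_xu(x)\chi_x$, so that $\mathsf r_n\mathsf e_n=I$.

The operators $S_n=\mathsf e_nP_n(1)\mathsf r_n$ on $C(\mathcal M)$ converge strongly to $T(1)$ by (4). By (C), the union of their images of the unit ball is precompact. We may therefore apply the theorem on collectively compact approximation (Anselone, 1971, Chapter 4). It says the following. If a contour lies in the resolvent set of $T(1)$ and bounds a region not containing zero, then for large $n$ the resolvents of $S_n$ are uniformly bounded on it, and the Riesz projections of $S_n$ and $T(1)$ have equal rank.

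Take the boundary $\Gamma$ of the annulus $e^{-\Lambda}<|w|<2$. The nonzero eigenvalues of $S_n$ are those of $P_n(1)$, with the same multiplicities, and $(w-P_n(1))^{-1}=\mathsf r_n(w-S_n)^{-1}\mathsf e_n$. Hence $\dim E_n=\dim E$, and the spectral projections $\Pi_n$ of $A_n$ onto $E_n$ are uniformly bounded.

**Error bounds.** The space $E$ is invariant under $T(t)$, and both semigroups are contractions. Duhamel's formula therefore gives $\|(P_n(1)\mathsf r_n-\mathsf r_nT(1))|_E\|\le\varepsilon_n$. Define $U_n=\Pi_n\mathsf r_n|_E$. For $\phi\in E$ of unit norm,

$$U_n\phi-\mathsf r_n\phi=\frac1{2\pi i}\oint_\Gamma(w-P_n(1))^{-1}\big(P_n(1)\mathsf r_n-\mathsf r_nT(1)\big)(w-T(1))^{-1}\phi\,dw=O(\varepsilon_n).$$

Since $\mathcal X_n$ becomes dense, $U_n$ is bounded below for large $n$, and so it is an isomorphism. Moreover

$$A_nU_n-U_nA=\Pi_n(A_n\mathsf r_n-\mathsf r_nA)=O(\varepsilon_n)\quad\text{on }E,$$

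which is the first bound in (8). Finally, $u=U_n\phi-\mathsf r_n\phi$ satisfies

$$A_nu=(A_nU_n-U_nA)\phi+(U_n-\mathsf r_n)A\phi-(A_n\mathsf r_n-\mathsf r_nA)\phi=O(\varepsilon_n).$$

Lemma 15 states that $\|u\|_{\mathrm{Lip}}\le C(\|u\|_\infty+\|A_nu\|_\infty)$, and this gives the second bound. ∎

## 3 Application to Specific Graph Constructions

We now verify local mixing for the common graphs, derive a rate, and show how to repair a construction that fails the condition.

### 3.1 Kernel, kNN and self-tuning graphs

Let $A_n=c_n(Q_n-I)$, where $Q_n=D^{-1}W$ and $c_n\asymp h_n^{-2}$.

**Lemma 6.** *Suppose there are $\theta,\theta'\in(0,1)$ and an integer $k\ge1$ such that the following holds for large $n$ and every $z\in\mathcal M$. The set $B=B(z,\theta h_n)\cap\mathcal X_n$ is nonempty, and $Q_n^k(x,y)\ge\theta'/|B|$ for all $y\in B$ and all vertices $x\ne y$ in $B(z,3\theta h_n)$. Then the construction is locally mixing with $\tau_n=O(h_n^2)$.*

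*Proof.* Replacing $(c_n,Q_n)$ by $(2c_n,(I+Q_n)/2)$ leaves $A_n$ unchanged. After reducing $\theta'$, we may therefore allow $x=y$.

Given $d(x,y)\le C_0h_n$, join $x$ to $y$ by $N=\lceil C_0/2\theta\rceil$ segments of length at most $2\theta h_n$. Apply the hypothesis at their successive endpoints. This shows that $Q_n^{kN}(x,\cdot)$ dominates $(\theta')^N$ times the uniform law on $B(y,\theta h_n)\cap\mathcal X_n$. So does $Q_n^{kN}(y,\cdot)$. At time $\tau_n=1/c_n$, the walk has made exactly $kN$ steps with probability $e^{-1}/(kN)!$. ∎

**Corollary 7.** *Let $\mathcal X_n$ consist of $n$ i.i.d. points from a density bounded above and away from zero, and let $nh_n^m/\log n\to\infty$. Suppose that one of the following holds.*

*(i) For some $\delta>0$, $W(x,y)\ge\delta W(x,y')$ whenever $0<d(x,y)\le\delta\,d(x,y')$.*

*(ii) The weights are*
$$W(x,y)=w_x^{(n)}(y)\,K_0\!\left(\frac{\|y-x\|}{h_nr_x^{(n)}(y)}\right).$$
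*Here $K_0\ge0$ has bounded variation, compact support and positive integral. The functions $w^{(n)}$ and $r^{(n)}$ are uniformly bounded above and away from zero, and $r_x^{(n)}(y)-r(x)\to0$ uniformly over $d(x,y)=O(h_n)$, for a continuous $r$.*

*Then almost surely, if the construction is consistent, (7) and (8) hold with $\ell_n=O(h_n)$.*

*Proof.* By Chernoff's bound on a net, almost surely all balls whose radius is a given multiple of $h_n$ eventually contain $\asymp nh_n^m$ points. By Lemma 6, it suffices to show that $Q_n^k(x,y)\ge c/(nh_n^m)$ when $0<d(x,y)\le3\theta h_n$, for some $k$ and $\theta$.

In case (i), choose $a$ small and $L$ large. By (1), jumps shorter than $ah_n$ or longer than $Lh_n$ contribute at most $1/(2K)$ to $\operatorname{tr}\Sigma_n(x)$. The remaining jumps thus have probability bounded below, and one of them has probability at least $c/(nh_n^m)$. The hypothesis transfers this bound to all $y$ within $\delta ah_n$ of $x$, so $k=1$ works.

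In case (ii), $K_0$ is bounded below on some interval $[a_1,a_2]$ with $0<a_1<a_2$. Take a ball of radius $\theta h_n$ centered at distance $h_nr(x)(a_1+a_2)/2$ from $x$. For small $\theta$, each of its $\asymp nh_n^m$ vertices $x'$ has $W(x,x')\ge c$ and $W(x',y)\ge c$. Degrees are $O(nh_n^m)$, so $k=2$ works. ∎

Theorem 3 of Ting et al. (2010) concerns kernels of the form (ii) whose weight and bandwidth functions have certain first-order expansions. Its proof establishes uniform convergence of the drift and diffusion terms when $nh_n^{m+2}/\log n\to\infty$. Whenever that theorem applies and its limiting coefficients are Hölder continuous, the heat kernel and the spectrum therefore converge as well. For radial kernels, this lowers the exponent in the bandwidth condition of Calder et al. (2022) from $m+4$ to $m+2$.

Condition (i) refers to no kernel. It holds for directed, undirected and mutual kNN graphs, and for Gaussian self-tuning weights.

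### 3.2 Anisotropic kernels with drift

Let the sampling density $p>0$, a vector field $\beta$ and a matrix field $\Sigma\succ0$ be smooth. Let $\eta\ge0$ be bounded, nonincreasing and compactly supported, with $\int_{\mathbb R^m}\eta(|v|)\,dv=1$ and $\int\eta(|v|)vv^Tdv=\sigma I$. With $s=s_x(y)$, put

$$W(x,y)=\eta\big(|\Sigma(x)^{-1/2}s|/h_n\big)\,\big(1+s^T\Sigma(x)^{-1}\beta(x)\big),\qquad c_n=\frac1{\sigma h_n^2}.$$

These are local kernels of the kind studied by Berry and Sauer (2016). The limit has diffusion $\Sigma$ and drift $\beta+\Sigma\nabla\log p$, so it can be the generator of any smooth nondegenerate diffusion.

**Corollary 8.** *For i.i.d. points and $h_n=(\log n/n)^{1/(m+6)}$, almost surely (8) holds with $\ell_n=O(h_n)$ and $\varepsilon_n=O\big((\log n/n)^{2/(m+6)}\big)$.*

*Proof.* Functions in $E$ are smooth. For smooth $\phi$, expand in normal coordinates. Odd terms integrate to zero, so with $J=h_n^m\,p(x)\det\Sigma(x)^{1/2}$,

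$$\int W(x,y)p(y)\,dy=J\,(1+O(h_n^2)),$$
$$\int W(x,y)(\phi(y)-\phi(x))p(y)\,dy=J\sigma h_n^2\,(A\phi(x)+O(h_n^2)).$$

The second integrand is $O(h_n)$ and has variance $O(h_n^{m+2})$. The first is bounded and has variance $O(h_n^m)$. Bernstein's inequality at each vertex and a union bound give

$$\|A_n\phi-A\phi\|_\infty=O\Big(h_n^2+\sqrt{\log n/(nh_n^{m+2})}\Big).$$

The same calculation for $s$ and $ss^T$ gives consistency. Condition (i) of Corollary 7 holds because $\eta$ is monotone. ∎

### 3.3 Sparse graphs with a prescribed limit

Ting et al. (2010) raised the problem of choosing, for a given limit, a construction that is sparse and has a convergent spectrum. Both properties can always be arranged.

**Corollary 9.** *Let any construction be consistent with $A$, and let $g_n\to\infty$ with $g_nh_n\to0$. One can keep and reweight at most $m(m+3)/2+1$ edges out of each vertex, and add at most $N_0$ edges of rate $g_n$ out of each vertex, so that the new construction is consistent with $A$ and satisfies (7) and (8).*

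*Proof.* The triple formed by $\mu_n(x)$, $\Sigma_n(x)$ and the first sum in (1) is a nonnegative combination of vectors in a space of dimension $m(m+3)/2+1$. By Carathéodory's theorem, that many edges reproduce it exactly. This is the idea behind the minimal stencils of Seibold (2008). Call the result the thinned construction.

Choose a maximal $C_0h_n$-separated set of vertices, called hubs. Join each vertex, at rate $g_n$, to each hub within distance $2C_0h_n$. Taking $N_0$ to be a packing constant of $\mathcal M$, there are at most $N_0$ such hubs, and we add loops to make the total added rate $N_0g_n$. The triple changes by $O(g_nh_n)$, so consistency is preserved. Any two vertices within $C_0h_n$ share a hub.

Put $r=(N_0g_n)^{-1/2}$, so that $h_n\ll r\ll1$. The first added jump occurs at an exponential time independent of the thinned walk. Its density is at least $e^{-32}r^{-2}$ on $[16r^2,32r^2]$. By Lemma 12, walks started within distance $r$ can be coupled to jump to the same hub at the same time, before $32r^2$, with probability at least $16e^{-32}c_0/N_0$. Hence the new construction is locally mixing, and Theorem 5 applies. ∎

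## 4 An Example

We illustrate the theorems with a version of the checkerboard modes familiar in numerical analysis. On the flat torus $\mathbb R^m/\mathbb Z^m$, with $1/h$ an integer, take the union of the lattice $h\mathbb Z^m$ and its translate by $(h/2,\dots,h/2)$. Join each vertex at rate $h^{-2}/2$ to each of its $2m$ neighbors in the same lattice. Join it at rate $2^{-m}g$ to each of its $2^m$ nearest points in the other lattice.

The drift is zero and the diffusion term is $(1+gh^2/4)I$. For fixed $g$, the construction is therefore consistent with $\frac12\Delta$, and for $g>0$ it is connected. Its eigenvectors are the Fourier modes, with or without a change of sign on the second lattice. The eigenvalues of $-A_n$ are

$$h^{-2}\sum_i(1-\cos2\pi k_ih)+g\Big(1\mp\prod_i\cos\pi k_ih\Big),\qquad k\in\mathbb Z^m\cap\big(-\tfrac1{2h},\tfrac1{2h}\big]^m .$$

In the limit, every true eigenvalue $2\pi^2|k|^2$ has a spurious companion $2\pi^2|k|^2+2g$, and $\lambda_*=2g$. The spurious eigenvalues escape to infinity exactly when $g\to\infty$, as in Theorem 4.

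For $m\ge5$ and $g=0$, this is the ordinary unweighted $h$-neighborhood graph of the point set, and also its $2m$-nearest-neighbor graph. So even for the most standard rules, consistency alone does not imply spectral convergence.

## 5 Remarks and Discussion

### 5.1 Why a slowly diverging gap suffices

The usual way to pass from local to global Poincaré inequalities is to chain overlapping balls. This multiplies the local variance by $(r/h)^2$. It therefore needs $\gamma_n\gtrsim h_n^{-2}$, as well as control of $\pi_n$ at scale $h_n$. Inequality (6) has no such loss. The drift and diffusion terms control all scales above the bandwidth, and the local gap is needed only below it.

### 5.2 Coefficients that do not converge

Lemmas 12–14 use no consistency. Suppose that (4) holds for an operator $A$ as in Definition 1, although $\mu_n$ and $\Sigma_n$ oscillate, as happens in homogenization. For $\phi\in C^2$, the vector $\phi^n=(I-A_n)^{-1}(I-A)\phi$ satisfies $\phi^n\to\phi$ and $A_n\phi^n\to A\phi$ uniformly. Using $\phi^n$ in place of the restriction of $\phi$, the proofs above still give Theorem 4 and the equivalence in Theorem 5. Under local mixing they also give convergence of eigenvalues and uniform convergence of eigenspaces.

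### 5.3 Scope

The assumptions exclude boundaries, degenerate diffusion terms and the signed weights of locally linear embedding. They also exclude bandwidths so small that the empirical drift is unbounded. For particular symmetric kernels, the variational results cited in the introduction reach such bandwidths and give better $L^2$ rates. For directed graphs, our equivalence is with (7), and we do not claim that convergence of eigenvalues alone implies local mixing.

## 6 Conclusions

The drift and diffusion terms of a graph Laplacian determine its limiting spectrum, provided that the walk loses its memory of structure below the bandwidth. For undirected graphs the exact condition is a diverging local gap. For directed graphs, local mixing is the exact condition for convergence of the heat kernel, and it turns pointwise error bounds into spectral ones. Local mixing is automatic for the usual random graphs, and it can be imposed on any other consistent construction while bounding the out-degree.

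## 7 Appendix

We write $h=h_n$. Fix $r_{\mathcal M}>0$ so small that normal coordinates at any $z$ distort distances on $B(z,3r_{\mathcal M})$ by a factor of at most 2. Let $\psi_z:\mathcal M\to\mathbb R^m$ be these coordinates multiplied by a smooth cutoff that is supported in that ball and equals 1 on $B(z,2r_{\mathcal M})$. The $\psi_z$ are uniformly bounded in $C^3$.

### 7.1 Main lemma

Let $Z$ have density

$$\varphi(z)\propto\exp\Big(-\sqrt{1+|z|^2/4h^2}\Big),\qquad z\in\mathbb R^m .$$

We use exponential tails because they give

$$e^{-|\xi|/2h}\le\frac{\varphi(z-\xi)}{\varphi(z)}\le e^{|\xi|/2h},\qquad|D^k\varphi|\le C_{k,h}\,\varphi . \tag{9}$$

The following identity is related to the mimicking theorem of Gyöngy (1986) and to the use of mollification in the error analysis of monotone schemes (Krylov, 2000). Here the entire Taylor remainder is absorbed into the diffusion matrix.

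**Lemma 10 (A blurred walk has the marginals of a diffusion).** *Let $Y_t$ be an $\mathbb R^m$-valued function of a countable-state Markov chain with bounded rates. Let $\nu_t(d\xi)$ be the rate at which $Y$ jumps by $\xi$ from the state at time $t$. Suppose that always*

$$\Big|\int\xi\,d\nu_t\Big|\le K',\qquad\int|\xi|^2e^{|\xi|/2h}d\nu_t\le K',\qquad\int\xi\xi^Te^{-|\xi|/2h}d\nu_t\succeq I/K' . \tag{10}$$

*Let $Z$ be independent of the chain. Then there is a diffusion $d\tilde Y=b(t,\tilde Y)\,dt+a(t,\tilde Y)^{1/2}dW$ with*

$$|b|\le K',\qquad I/K'\preceq a\preceq K'I, \tag{11}$$

*such that $\tilde Y_t$ has the law of $Y_t+Z$ for every $t\ge0$.*

*Proof.* The density of $Y_t+Z$ is $\rho(t,z)=\mathbb E\,\varphi(z-Y_t)>0$, and

$$\partial_t\rho=\mathbb E\int\big[\varphi(z-Y_t-\xi)-\varphi(z-Y_t)\big]\,\nu_t(d\xi).$$

Define $b$ and $a$ by

$$b\rho=\mathbb E\Big[\varphi(z-Y_t)\int\xi\,d\nu_t\Big],\qquad a\rho=\mathbb E\int\xi\xi^T\int_0^12(1-\theta)\,\varphi(z-Y_t-\theta\xi)\,d\theta\ \nu_t(d\xi).$$

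Taylor's formula with integral remainder gives the exact equation

$$\partial_t\rho=-\sum_i\partial_i(b_i\rho)+\tfrac12\sum_{i,j}\partial_i\partial_j(a_{ij}\rho). \tag{12}$$

The bounds (11) follow from (9) and (10). These also show that $a$ and $b$ have bounded $z$-derivatives of every order, continuous in $t$. Hence the stochastic equation has a unique solution with initial density $\rho(0,\cdot)$.

For $g\in C_c^\infty$, the function $v(s,z)=\mathbb E[g(\tilde Y_t)\mid\tilde Y_s=z]$ is a classical solution of the backward equation with bounded derivatives. By (12), $\int v(s,z)\rho(s,z)\,dz$ is constant in $s$. Comparing $s=0$ with $s=t$ identifies the law of $\tilde Y_t$. ∎

We combine this with the occupation time form of the Krylov–Safonov estimate. It is proved in Krylov (2012), and for general Itô processes in Krylov (2023). Its constants do not depend on the smoothness of the coefficients.

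**Theorem 11 (Krylov).** *There are $c_1,R_1\in(0,1)$, depending only on $m$ and $K'$, with the following property. Let $R\le R_1$ and $\mathcal Q=(R^2,2R^2)\times\{|z|<R\}$. If a diffusion satisfies (11) and $|\tilde Y_0|\le R/2$, then every Borel set $F\subset\mathcal Q$ with $|F|\ge|\mathcal Q|/4$ satisfies*

$$\mathbb E\int_{R^2}^{2R^2}\mathbf 1_F(t,\tilde Y_t)\,dt\ge c_1R^2 .$$

**Lemma 12 (Coupling to within a bandwidth).** *There are $C_0,c_0,r_*>0$, depending only on $K$ and $\mathcal M$, with the following property. Let $C_0h\le r\le r_*$, and let $x,y$ be vertices with $d(x,y)\le r$. Let $S$ be uniform on $[16r^2,32r^2]$. Then there are $X',Y'$ whose laws given $S$ are $P_n(S)(x,\cdot)$ and $P_n(S)(y,\cdot)$, and*

$$\mathbb P\big(d(X',Y')\le C_0h\big)\ge c_0 .$$

*Proof.* Put $\psi=\psi_x$, and let $\zeta$ be the exit time from $B(x,r_{\mathcal M})$. For a walk started at $x$ or $y$, set $Y_t=\psi(X_t)$ for $t<\zeta$. At time $\zeta$, let $Y$ follow the jump if it lands in $B(x,2r_{\mathcal M})$, and stay put otherwise. Afterwards let $Y$ make each step $\pm he_i$ at rate $h^{-2}$.

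We check (10) with $K'=K'(K,\mathcal M)$. It is clear after time $\zeta$. Before $\zeta$, the first bound follows from (2), since the suppressed jumps have total rate at most $K/r_{\mathcal M}^2$. The second follows from (1), since $|\xi|$ is at most twice the length of the jump. For the third, (1) shows that jumps of length at most $h\log(2K^2)$ contribute at least $I/(2K)$ to $\Sigma_n$. For these jumps $\xi=D\psi\,s+O(|s|^2)$, and $e^{-|\xi|/2h}$ is bounded below. The bound follows once $r_*$, and hence $h$, is small.

Let $\rho^x,\rho^y$ be the densities of $Y_t+Z$ for the two starting points, and put $R=4r$. Choose $L\ge1$ with $\mathbb P(|Z|>Lh)\le c_1/8$, and put $C_0=4L$. By (3), we may take $r_*$ so small that $R\le R_1$ and $\mathbb P(\zeta\le2R^2)\le c_1/8$.

With probability at least $1/2$ we have $|Y_0+Z|\le2r=R/2$. Lemma 10 and Theorem 11 therefore give $\int_F\rho^x\ge c_1R^2/2$ whenever $F\subset\mathcal Q$ and $|F|\ge|\mathcal Q|/4$. The same holds for $\rho^y$.

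Next we discard the paths that have exited and the large values of $Z$. Put

$$w^x(t,z,x')=\mathbb P_x(X_t=x',\,t<\zeta)\ \varphi(z-\psi(x'))\ \mathbf 1\{|z-\psi(x')|\le Lh\},\qquad\bar\rho^x=\sum_{x'}w^x,$$

and define $w^y,\bar\rho^y$ likewise. Then $0\le\bar\rho^x\le\rho^x$ and $\int_{\mathcal Q}(\rho^x-\bar\rho^x)\le c_1R^2/4$. Thus $\int_F\bar\rho^x\ge c_1R^2/4$ for every $F$ as above. It follows that the part of $\mathcal Q$ where $\bar\rho^x<c_1R^2/(4|\mathcal Q|)$ has less than a quarter of the volume. The same holds for $y$, so

$$R^{-2}\int_{\mathcal Q}\min(\bar\rho^x,\bar\rho^y)\ge c_1/8 . \tag{13}$$

Finally, with $0/0=0$, define

$$\Gamma_t(x',y')=\int\frac{w^x(t,z,x')\,w^y(t,z,y')}{\max(\bar\rho^x,\bar\rho^y)(t,z)}\,dz .$$

Its marginals are at most $P_n(t)(x,\cdot)$ and $P_n(t)(y,\cdot)$, and its mass is $\int\min(\bar\rho^x,\bar\rho^y)\,dz$. It charges only pairs with $d(x',y')\le4Lh$. Complete it to a coupling by adding the normalized product of the leftover marginals. By (13), the lemma holds with $c_0=c_1/8$. ∎

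### 7.2 Local variances

**Lemma 13.** *For an undirected construction and $C_0h\le4r\le r_*$, inequality (6) holds for all $u$, with $C=C(K,\mathcal M)$.*

*Proof.* Let $g(x)$ be the maximum of $|u(x)-u_B|$ over the balls $B\in\mathcal B_{C_0h}$ that contain $x$. Then $\|g\|^2\le V_{C_0h}(u)$, and $|u(x')-u(y')|\le g(x')+g(y')$ whenever $d(x',y')\le C_0h$.

Let $x,y$ lie in a common ball of $\mathcal B_r$, and apply Lemma 12 with radius $4r$. On an event of probability at least $c_0$,

$$|u(x)-u(y)|\le|u(x)-u(X')|+g(X')+g(Y')+|u(Y')-u(y)| .$$

Taking expectations gives $c_0|u(x)-u(y)|\le G(x)+G(y)$, where

$$G(x)=\mathbb E_x\big[\,|u(X_S)-u(x)|+g(X_S)\,\big]$$

and $S\le512r^2$ is independent of the walk. By reversibility,

$$\mathbb E_{\pi_n}(u(X_s)-u(X_0))^2=2\langle u,(I-P_n(s))u\rangle\le2s\,\mathcal E_n(u).$$

Jensen's inequality and stationarity now give $\|G\|^2\le Cr^2\mathcal E_n(u)+2\|g\|^2$. In each ball of $\mathcal B_r$, compare $u$ with its value at a vertex that minimizes $G$. This gives $V_r(u)\le4c_0^{-2}N_0\|G\|^2$. ∎

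### 7.3 Hölder continuity of the heat kernel

**Lemma 14.** *For a locally mixing construction there are $C$ and $\alpha\in(0,1)$, depending only on $K,\mathcal M,\kappa$, such that for large $n$, all vertices $x,y$ and all $0<t\le1$,*

$$\Delta_t(x,y)\le C\big((d(x,y)+\ell_n)/\sqrt t\big)^\alpha .$$

*Proof.* Put $\underline r=\max(C_0h,\sqrt{\tau_n})$. If $\underline r\le r\le r_*$ and $d(x,y)\le r$, then Lemma 12 and convexity of total variation give

$$\Delta_{33r^2}(x,y)\le\mathbb E\,\Delta_{33r^2-S}(X',Y')\le1-c_0\kappa . \tag{14}$$

Define a sequence of pairs starting from $(x_0,y_0)=(x,y)$. Put $r_k=\max(d(x_k,y_k),\underline r)$ if $x_k\ne y_k$, and $r_k=0$ otherwise. If $0<r_k\le r_*$, draw $(x_{k+1},y_{k+1})$ from a maximal coupling of rows $x_k$ and $y_k$ of $P_n(33r_k^2)$. Otherwise stop.

Condition on the past. By (3), $\mathbb E\,r_{k+1}\le Cr_k$. By (14), $r_{k+1}=0$ with probability at least $c_0\kappa$. Hölder's inequality gives

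$$\mathbb E\,r_{k+1}^\alpha\le(1-c_0\kappa)^{1-\alpha}C^\alpha r_k^\alpha .$$

Choose $\alpha$ so small that the factor is less than 1. Then $\mathbb E\sum_kr_k^\alpha\le Cr_0^\alpha$.

Let $t\le33r_*^2$. On the event $\sum_kr_k^\alpha\le(t/33)^{\alpha/2}$, no $r_k$ exceeds $r_*$ and only finitely many are nonzero. The pair then coalesces, after a total time $33\sum r_k^2\le t$.

Put $t_k=33\sum_{i<k}r_i^2$, and set $\Delta_s=1$ for $s<0$. By convexity, $\Delta_{t-t_k}(x_k,y_k)$, frozen when the procedure stops, is a submartingale with values in $[0,1]$. It ends at zero on the event above. Markov's inequality gives $\Delta_t(x,y)\le Cr_0^\alpha t^{-\alpha/2}$. Monotonicity in $t$ extends this to $t\le1$. ∎

### 7.4 The Lipschitz estimate

The last lemma uses the scaling method of Simon (1997).

**Lemma 15.** *For a consistent, locally mixing construction there is $C$ such that, for large $n$ and all $u$,*
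$$\|u\|_{\mathrm{Lip}}\le C(\|u\|_\infty+\|A_nu\|_\infty).$$

*Proof.* We may take $u$ real with $\|u\|_\infty+\|A_nu\|_\infty\le1$. Given a vertex $z$, call a function $a+b\cdot\psi_z$ *affine*, with slope $b$.

**Rescaled limits.** Along any subsequence, let $z_n$ be vertices, and let $R_n\to0$ with $h_n/R_n\to0$. Put $\Psi_n=\psi_{z_n}/R_n$ on $B(z_n,r_{\mathcal M})$. Passing to a further subsequence, the matrix of $\Sigma(z_n)$ in these coordinates converges to some $\Sigma_0\succ0$.

For $g\in C_c^\infty(\mathbb R^m)$, extend compositions with $\Psi_n$ by zero. Taylor's formula, (1) and consistency give

$$R_n^2A_n(g\circ\Psi_n)-\tfrac12\operatorname{tr}(\Sigma_0D^2g)\circ\Psi_n\to0\quad\text{uniformly}.$$

By Theorem 1.6.1 of Ethier and Kurtz (1986), if the walk starts at $x_n$ with $\Psi_n(x_n)\to\xi$, then

$$\Psi_n(X_{R_n^2})\ \Rightarrow\ N(\xi,\Sigma_0). \tag{15}$$

In particular the rescaled vertex sets become dense in $\mathbb R^m$. Arguing by contradiction, we obtain $L$ and $R_0\le r_{\mathcal M}$ such that, for large $n$, the vertices are $R/10$-dense in $B(z,R)$ whenever $z$ is a vertex and $Lh_n\le R\le R_0$. For such $R$,

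$$|a|+R|b|\le C\max_{B(z,R)\cap\mathcal X_n}|a+b\cdot\psi_z| . \tag{16}$$

**Affine approximation.** Let $p_R$ be a best uniform affine approximation to $u$ on $B(z,R)\cap\mathcal X_n$, with error $e(R)\le1$. For $L'\ge L$, put

$$H=\sup\{R^{-3/2}e(R):L'\ell_n\le R\le R_0\}.$$

For $R\le R'\le2R$ in this range, (16) shows that the constant terms of $p_R$ and $p_{R'}$ differ by at most $CHR^{3/2}$, and their slopes by at most $CHR^{1/2}$. The coefficients of $p_{R_0}$ are bounded. Summing over dyadic radii gives, for all $R$ in the range and all vertices $y$,

$$|\text{slope of }p_R|\le C(1+H),\qquad|u(y)-p_R(y)|\le C(1+H)\,(R+d(y,z))^{3/2}, \tag{17}$$

with $C$ independent of $L'$.

We claim that for some $L'$ we have $H\le L'$ for all large $n$, all $z$ and all $u$. Given this, (17) with $R=L'\ell_n$ yields $|u(y)-u(z)|\le C(d(y,z)+\ell_n)$, which proves the lemma.

**Proof of the claim.** If it fails, then along a subsequence there are $u_n,z_n,R_n$ with $H_n\to\infty$, $R_n/\ell_n\to\infty$ and $e(R_n)\ge H_nR_n^{3/2}/2$. Since $e\le1$, we have $R_n\to0$. Put

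$$v_n=\frac{u_n-p_{R_n}}{H_nR_n^{3/2}} .$$

By (17) and (2),

$$|v_n(y)|\le C\big(1+d(y,z_n)/R_n\big)^{3/2},\qquad R_n^2\|A_nv_n\|_\infty\le CR_n^{1/2}.$$

The second bound gives $\|v_n-P_n(R_n^2)v_n\|_\infty\to0$. The first bound and (3) show that $P_n(R_n^2)|v_n|^{4/3}$ is bounded at points within $O(R_n)$ of $z_n$. For two such points $x,y$, Hölder's inequality gives

$$|v_n(x)-v_n(y)|\le C\,\Delta_{R_n^2}(x,y)^{1/4}+o(1).$$

By Lemma 14, a subsequence of $v_n$, read in the coordinates $\Psi_n$, converges locally uniformly to a continuous $v$ with $|v(\xi)|\le C(1+|\xi|)^{3/2}$.

The bound on the $4/3$ moments gives uniform integrability, so (15) yields $v=v*N(0,\Sigma_0)$. Iterating, $v=v*N(0,k\Sigma_0)$ for every integer $k\ge1$. Differentiating the Gaussian density twice gives

$$|D^2v(\xi)|\le Ck^{-1}\big(1+|\xi|+\sqrt k\big)^{3/2},$$

which tends to zero as $k\to\infty$. Thus $v$ is affine, and $e(R_n)=o(H_nR_n^{3/2})$. This contradicts the choice of $R_n$. ∎
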